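\documentclass[pre,twocolumn,amsfonts,amssymb,amsmath]{revtex4-1}
\usepackage{amsthm}

\newtheorem{thm}{Theorem}
\newcommand{\Rr}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Hg}{\mathcal{H}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A short proof of the Perron-Frobenius theorem for connected
  hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
  Spectral clustering of a hypergraph needs a well-defined dominant
  eigenvector. Michoel and Nachtergaele obtained one by maximizing a
  weighted sum of geometric means, one for each edge, over the
  non-negative unit vectors of a $p$-norm with $1\leq p<\infty$. They
  proved that for a connected hypergraph the maximizer is unique, is
  strictly positive and solves a nonlinear eigenvalue equation. Here we
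  give a short proof of their theorem, in which positivity and
  uniqueness follow from two substitutions in a single inequality. Both
  conclusions hold for any norm and for weighted geometric means. As a
  consequence we also obtain the theorem for directed hypergraphs,
  provided that splitting each vertex into a source and a target copy
  yields a connected hypergraph.
\end{abstract}

\maketitle

\section{Introduction}

Many interactions in social and biological systems involve more than two
participants and are best recorded as the edges of a hypergraph. To find
densely linked groups in such data, Michoel and Nachtergaele \cite{mn}
associate a dominant eigenvector with the hypergraph and select the
vertices where it is large. The method rests on their Perron-Frobenius
theorem, which guarantees that this vector is unique and strictly
positive when the hypergraph is connected, whatever the sizes of its
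edges.

However, the original proof takes several stages. Irreducible hypergraphs
are treated first, and positivity is extended to connected ones by an
asymptotic expansion. Uniqueness is deduced from the Euler-Lagrange
equations, by comparing two solutions where their ratio is smallest. For
directed hypergraphs, these arguments have to be run again.

Here we show that one inequality suffices for both positivity and
uniqueness. By the triangle inequality, adding a non-negative vector $y$
to a maximizer raises the objective by at most the dominant eigenvalue
times the norm of $y$. Taking $y$ constant and small gives positivity,
and taking $y$ to be a second maximizer gives uniqueness (Section
\ref{sec:pf}). The only other inequality needed is the one between the
arithmetic and geometric means (AM-GM). Because the form of the norm
plays no role, the directed theorem becomes a special case (Section
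\ref{sec:directed}). The origins of the ingredients are discussed in
Section \ref{sec:previous}.

\section{Hypergraphs and geometric means}
\label{sec:def}

A hypergraph $\Hg=(\V,\E)$ consists of vertices $\V=\{1,\dots,N\}$ and a
collection $\E$ of non-empty subsets of $\V$, the edges. Each edge has a
weight $w(E)>0$; sets of weight zero do not count as edges. We call $\Hg$
\emph{connected} if any two vertices are joined by a sequence of vertices
in which consecutive ones share an edge. Equivalently, every function on
$\V$ which is constant on each edge is constant.

Inequalities between vectors and absolute values of vectors are meant
entrywise, and $\one$ is the all-ones vector. For $x\geq0$, put
\begin{equation}\label{eq:F}
  g_E(x)=\prod_{i\in E}x_i^{1/|E|},\qquad
  F(x)=\sum_{E\in\E}w(E)\,g_E(x).
\end{equation}
These functions are continuous, non-decreasing in each variable and
homogeneous of degree one. For $1\leq p<\infty$, let
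$\|x\|_p=(\sum_i|x_i|^p)^{1/p}$ and
$\Sp_p^N=\{x\in\Rr^N\colon\|x\|_p=1\}$. The generalized Rayleigh-Ritz
ratio of Ref.~\cite{mn} is
\begin{equation*}
  \R_p(x)=\frac{F(|x|)}{\|x\|_p},\qquad x\neq0.
\end{equation*}
It ignores the signs of the entries of $x$, so uniqueness of a maximizer
necessarily means uniqueness among non-negative unit vectors.

For an ordinary graph with adjacency matrix $A$ and $p=1$, the
substitution $x_i=u_i^2$ with $u\geq0$ turns $\R_1(x)$ into
$\frac12\langle u,Au\rangle/\langle u,u\rangle$. The theorem below
therefore includes the positivity and uniqueness of the dominant
eigenvector of a connected graph.

\section{Perron-Frobenius theorem for connected hypergraphs}
\label{sec:pf}

\begin{thm}[Michoel and Nachtergaele \cite{mn}]\label{thm:pf}
  Let $1\leq p<\infty$. Then $\R_p$ has a maximum $\lambda$ on
  $\Sp_p^N$. If $\Hg$ is connected, exactly one non-negative
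  $x\in\Sp_p^N$ has $\R_p(x)=\lambda$. This vector is strictly positive,
  and for all $i\in\V$,
  \begin{equation}\label{eq:EL}
    \lambda\,x_i^p=\sum_{\{E\in\E\colon i\in E\}}\frac{w(E)}{|E|}\,g_E(x).
  \end{equation}
\end{thm}

\begin{proof}
  By compactness, the maximum is attained, and it is attained at a
  non-negative vector since $\R_p(x)=\R_p(|x|)$. Let $x\in\Sp_p^N$ be any
  non-negative maximizer. By homogeneity, $F(z)\leq\lambda\|z\|_p$ for
  all $z\geq0$. Since $F(x)=\lambda$ and $\|x+y\|_p\leq1+\|y\|_p$, every
  $y\geq0$ satisfies
  \begin{equation}\label{eq:key}
    \sum_{E\in\E}w(E)\bigl[g_E(x+y)-g_E(x)\bigr]\leq\lambda\|y\|_p.
  \end{equation}
  All terms on the left are non-negative.

  \emph{Positivity.} Take $y=\epsilon\one$ with $\epsilon>0$. Suppose
  that $x$ has a zero on the edge $E$, and let $j\in E$. Then $g_E(x)=0$
  and $g_E(x+y)\geq x_j^{1/|E|}\epsilon^{1-1/|E|}$. Keeping only this
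  edge in eq.~\eqref{eq:key} and dividing by $\epsilon$, we get
  \begin{equation}\label{eq:pos}
    w(E)\,(x_j/\epsilon)^{1/|E|}\leq\lambda\|\one\|_p.
  \end{equation}
  As $\epsilon$ is arbitrary, $x_j=0$. Thus on each edge $x$ vanishes
  everywhere or nowhere. Since $\Hg$ is connected and $x\neq0$, we have
  $x>0$.

  \emph{Uniqueness.} Take for $y\in\Sp_p^N$ a second non-negative
  maximizer, which is then also positive, and put $t_i=x_i/(x_i+y_i)$. By
  AM-GM,
  \begin{align}
    \frac{g_E(x)+g_E(y)}{g_E(x+y)}&=g_E(t)+g_E(\one-t)\nonumber\\
    &\leq\sum_{i\in E}\frac{t_i+(1-t_i)}{|E|}=1,\label{eq:amgm}
  \end{align}
  with equality only if $t$ is constant on $E$. So each bracket in
  eq.~\eqref{eq:key} is at least $g_E(y)$, while the right-hand side is
  $\lambda=\sum_Ew(E)g_E(y)$. Equality must therefore hold on every edge.
  By connectedness $t$ is constant, so the positive unit vectors $x$ and
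  $y$ are proportional, and $x=y$.

  \emph{Euler-Lagrange equations.} The function $F(z)-\lambda\|z\|_p$ is
  smooth on the open set $z>0$ and maximal at $x$. Applying
  $z_i\,\partial/\partial z_i$ to it at $z=x$ gives eq.~\eqref{eq:EL}.
\end{proof}

We note that the eigenvalue equation has no other positive solution.
Suppose that a positive $v\in\Sp_p^N$ solves eq.~\eqref{eq:EL} with some
number $\mu$ in place of $\lambda$. Summing over $i$ gives
$\mu=F(v)\geq0$. By eq.~\eqref{eq:amgm} and homogeneity,
$F(z)-\mu\|z\|_p$ is concave on $z>0$. It is stationary and equal to zero
at $v$, hence nowhere positive. Evaluating it at $x$ gives
$\lambda\leq\mu=F(v)$, so $v$ is a maximizer and $v=x$.

\section{General norms and directed hypergraphs}
\label{sec:directed}

The formula for $\|\cdot\|_p$ was needed only in the final
differentiation, and the exponents in $g_E$ need not be equal. We have
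therefore proved a more general statement.

\begin{thm}\label{thm:norm}
  Let $\Hg$ be connected and let $\|\cdot\|$ be any norm on $\Rr^N$. For
  each edge $E$, choose numbers $a_{E,i}>0$, $i\in E$, with sum one. Then
  \begin{equation*}
    F(x)=\sum_{E\in\E}w(E)\prod_{i\in E}x_i^{a_{E,i}}
  \end{equation*}
  has exactly one maximizer on $\{x\geq0\colon\|x\|=1\}$, and this
  maximizer is strictly positive.
\end{thm}

\begin{proof}
  A maximizer exists by compactness. The functions
  $g_E(x)=\prod_{i\in E}x_i^{a_{E,i}}$ are non-decreasing and homogeneous
  of degree one, so eq.~\eqref{eq:key} holds for $\|\cdot\|$, again with
  non-negative terms. Eq.~\eqref{eq:pos} holds with $a_{E,j}$ in place of
  $1/|E|$. By the weighted AM-GM inequality, eq.~\eqref{eq:amgm} and its
  equality condition hold with $a_{E,i}$ in place of $1/|E|$. The
  positivity and uniqueness steps are otherwise unchanged.
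\end{proof}

In a directed hypergraph, an edge is a pair $(S,T)$ of non-empty, possibly
overlapping subsets of $\V$, with weight $w(S,T)>0$. With $g_S$ and $g_T$
the ordinary geometric means of eq.~\eqref{eq:F}, the ratio considered in
Ref.~\cite{mn} is
\begin{equation*}
  \R_{p,q}(x,y)=\frac{F(|x|,|y|)}{\sqrt{\|x\|_p\|y\|_q}},
\end{equation*}
where
\begin{equation*}
  F(x,y)=\sum_{(S,T)\in\E}w(S,T)\sqrt{g_S(x)g_T(y)}.
\end{equation*}
Let $\V'$ be a disjoint copy of $\V$. The \emph{split} of $\Hg$ is the
undirected hypergraph on $\V\cup\V'$ which has an edge $S\cup T'$ of
weight $w(S,T)$ for each $(S,T)\in\E$, where $T'$ is the copy of $T$
(cf.\ Ref.~\cite{liuludir}).

\begin{thm}\label{thm:directed}
  Let $1\leq p,q<\infty$ and let $\Hg$ be a directed hypergraph with
  connected split. Then $\R_{p,q}$ has exactly one non-negative maximizer
  $(x,y)$ on $\Sp_p^N\times\Sp_q^N$. Both vectors are strictly positive,
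  and with $\lambda=\R_{p,q}(x,y)$, for all $i,j\in\V$,
  \begin{align}
    \lambda\,x_i^p&=\sum_{\{(S,T)\in\E\colon i\in S\}}
    \frac{w(S,T)}{|S|}\sqrt{g_S(x)g_T(y)},\label{eq:ELx}\\
    \lambda\,y_j^q&=\sum_{\{(S,T)\in\E\colon j\in T\}}
    \frac{w(S,T)}{|T|}\sqrt{g_S(x)g_T(y)}.\label{eq:ELy}
  \end{align}
\end{thm}

\begin{proof}
  By compactness, the maximum $\lambda$ is attained at a non-negative
  pair. Give $\Rr^{2N}$ the norm $\|(u,v)\|=\frac12(\|u\|_p+\|v\|_q)$.
  For all $u,v\geq0$,
  \begin{equation*}
    F(u,v)\leq\lambda\sqrt{\|u\|_p\|v\|_q}\leq\lambda\|(u,v)\|.
  \end{equation*}
  Every non-negative maximizing pair in $\Sp_p^N\times\Sp_q^N$ has norm
  one and $F=\lambda$. It is therefore the unique, positive maximizer
  given by Theorem \ref{thm:norm} for the split, with exponents
  $1/(2|S|)$ on $S$ and $1/(2|T|)$ on $T'$. Differentiating
  $F-\lambda\|\cdot\|$ at this point as before gives
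  eqs.~\eqref{eq:ELx} and \eqref{eq:ELy}.
\end{proof}

This covers the strongly connected directed hypergraphs of Ref.~\cite{mn}
(see Appendix \ref{sec:strong}). In the arXiv version of that paper, the
right-hand sides of eqs.~\eqref{eq:ELx} and \eqref{eq:ELy} carry an extra
factor $\frac12$. Summing over $i$ shows that the multiplier on the left
should then be $\frac12\R_{p,q}(x,y)$ rather than $\R_{p,q}(x,y)$.

\section{Relation to previous work}
\label{sec:previous}

The closest earlier proof is that of Michoel and Nachtergaele \cite{mn},
from which we keep the use of compactness and the differentiation at a
positive maximizer. The reason for positivity is also the same as in their
Appendix B: raising the zero entries to $\epsilon$ gains a fractional
power of $\epsilon$, which outweighs the cost in norm. Perturbations of
this kind are used for uniform hypergraphs and symmetric tensors by Cooper
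and Dutle \cite{cooper} and by Nikiforov \cite[Theorem 10]{nikiforov2017}.
In Ref.~\cite{mn} the numerator and denominator of $\R_p$ are expanded to
leading order, and in Ref.~\cite{nikiforov2017} one entry is lowered to
stay on the sphere and the resulting loss is estimated. With
eq.~\eqref{eq:key} there is nothing to expand and no loss to estimate, and
all edges but one are simply discarded.

For uniqueness, Refs.~\cite{mn,cooper} compare two eigenvectors at an
extremal ratio, which requires the eigenvalue equations and hence the
explicit form of the norm. We use instead the classical superadditivity of
the geometric mean, eq.~\eqref{eq:amgm}, together with its standard proof
\cite{hlp}. Averaging two optimizers in suitable variables is a familiar
way to prove uniqueness of ground states, known as hidden convexity
\cite{belloni,brasco}. For uniform hypergraphs, uniqueness is also proved
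by Nikiforov \cite[Section 5.2]{nikiforov2014}. To our recollection his
argument takes a power mean of two maximizers, and we claim no priority
for the averaging idea. The edgewise use of AM-GM also appears in the
labeling method of Lu and Man \cite{luman} and Liu and Lu \cite{liulu},
where the Perron-Frobenius theorem is an input. What we add is the
observation that in the degree-one variables of Ref.~\cite{mn}, the plain
sum $x+y$ settles both positivity and uniqueness, for all edge sizes and
all norms at once.

Another approach passes through the theory of order-preserving homogeneous
and multi-homogeneous maps \cite{friedland,gautier}. It needs considerably
more machinery, but it also applies to non-symmetric tensors whose
eigenvectors have no variational description of the kind used here. For
directed hypergraphs with fixed source and target sizes, a
Perron-Frobenius theorem was proved by Lu, Yang and Zhao \cite{lyz}, and
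Liu and Lu \cite{liuludir} expressed its irreducibility hypothesis in
terms of the split.

\section{Conclusions}

Positivity and uniqueness of the dominant eigenvector of a connected
hypergraph both follow from eq.~\eqref{eq:key}. In each case the
inequality yields a statement about a single edge, which connectedness
carries to the whole vertex set. Irreducibility, asymptotic expansions and
the comparison of eigenvalue equations are not needed, and the directed
case requires only a change of norm and exponents.

\appendix

\section{Strong connectivity and the split}
\label{sec:strong}

We use two consequences of the definition of strong connectivity in
Appendix A of Ref.~\cite{mn}. First, the undirected hypergraph on $\V$
with edges $S\cup T$ is connected. Second, whenever $I\cup J$ is a
non-empty proper subset of $\V$, there is an edge $(S,T)$ such that both
$S$ and $T$ contain a vertex outside $I\cup J$.

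For $N=1$ the conclusions of Theorem \ref{thm:directed} are immediate,
with $x=y=1$. Let $N\geq2$, and let $f$ be a function on $\V\cup\V'$ which
is constant on each edge of the split. For any $h\in\V$, the second
property with $I=J=\V\setminus\{h\}$ gives an edge with $h\in S\cap T$, so
that $f(h)=f(h')$. The restriction of $f$ to $\V$ is then constant on each
set $S\cup T$, and hence constant by the first property. Thus $f$ is
constant and the split is connected.

The converse fails. The directed graph on three vertices with all six arcs
and no loops has a $6$-cycle as its split, so Theorem \ref{thm:directed}
applies to it, although none of its edges has $S\cap T\neq\emptyset$.

\end{document}
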